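# IMRO Revisited: A One-Iteration Proof of Sublinear Convergence for Proximal Quasi-Newton Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the $O(1/k)$ convergence theorem of Karimi and Vavasis for proximal quasi-Newton methods such as IMRO. After noting that the objective never increases, the proof examines a single iteration and evaluates its model at a single point. It needs no subgradient, no lemma on sequences and no summation. The resulting bound corrects a scaling error in the original statement and lowers its constant from 8 to 2. We also reprove the $O(1/k^2)$ bound for the accelerated variant and close a gap in its original derivation.

**Key words.** Proximal quasi-Newton methods, composite functions, $\ell_1$-regularized least squares, rate of convergence

## 1. Introduction

A sparse signal is often reconstructed from a few noisy linear measurements $b\approx Ax$ by solving the basis pursuit denoising problem

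$$\min_x\ \tfrac12\|Ax-b\|^2+\lambda\|x\|_1. \qquad (BPDN) \tag{1.1}$$

For this problem Karimi and Vavasis [7] introduced IMRO, a proximal quasi-Newton method whose Hessian approximations $H^k$ have the form "identity minus rank one."

Their main convergence result, [7, Theorem 2], covers any convex composite function $F$ and any positive definite $H^k$, provided each model overestimates $F$ at the new iterate. It states that

$$F(x^k)-F(x^*)\le\frac{\max\{F(x^1)-F(x^*),\ 8\bar\lambda^2\delta^2\}}{k}. \tag{1.2}$$

Here $\bar\lambda$ is the largest eigenvalue among $H^1,\dots,H^k$, and $\delta$ is the diameter of the initial level set. Under the same hypotheses we prove

$$F(x^k)-F(x^*)\le\frac{\max\{F(x^1)-F(x^*),\ 2\bar\lambda\delta^2\}}{k}. \tag{1.3}$$

The powers of $\bar\lambda$ differ because [7] uses the estimate $\|x\|_{H^k}\le\bar\lambda\|x\|$. That estimate is justified when $\bar\lambda\ge1$, but the correct factor in general is $\sqrt{\bar\lambda}$. With this correction the original argument gives $8\bar\lambda\delta^2$, and (1.3) implies the corrected theorem for every $\bar\lambda$. It also implies (1.2) as printed whenever $\bar\lambda\ge1/4$. Some restriction is necessary, since (1.2) can fail for small $\bar\lambda$.

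Section 2 fixes the notation, and Section 3 compares our proof with earlier ones. Section 4 recalls the matrices used by IMRO. The proof of (1.3) is in Section 5 and relies only on Section 2. Section 6 treats the accelerated method, Section 7 gives a counterexample to (1.2), and Section 8 concludes.

## 2. Notation

We minimize a composite function $F=f+p$ on $\mathbb R^n$, where $f$ is convex and differentiable and $p$ is convex. We fix a minimizer $x^*$ and a starting point $x^0$, and write

$$\omega_k=F(x^k)-F(x^*).$$

The diameter of $\{x:F(x)\le F(x^0)\}$ is $\delta$, assumed finite wherever it appears. For BPDN we have $f(x)=\frac12\|Ax-b\|^2$ and $p(x)=\lambda\|x\|_1$, and we set $L=\|A\|^2$.

The Euclidean norm is $\|\cdot\|$, and $\|x\|_H^2=x^tHx$ for a symmetric matrix $H\succeq0$. The model of $F$ at $y$ is

$$M_H(x,y)=f(y)+\langle\nabla f(y),x-y\rangle+\tfrac12\|x-y\|_H^2+p(x).$$

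The hypothesis of [7, Theorem 2] is that, for all $i\ge0$,

$$x^{i+1}\in\arg\min_x M_{H^i}(x,x^i)\qquad\text{and}\qquad F(x^{i+1})\le M_{H^i}(x^{i+1},x^i). \tag{2.1}$$

In [7] each $H^i$ is positive definite. We need only $H^i\succeq0$ and the existence of the minimizers.

## 3. Related Work

When $H^i=L\mathbf I$ for all $i$, the $O(1/k)$ rate follows by telescoping the squared distances to $x^*$ [3]. These terms no longer cancel when the metric varies freely. In [7], optimality conditions and the triangle inequality lead instead to an implicit quadratic recurrence for $\omega_k$. The recurrence is then solved by induction, using the quadratic formula and two secant estimates. Scheinberg and Tang [14] give another analysis, which allows inexact steps.

A shorter route is due to Nesterov [11, Theorem 4]. Comparing the new iterate with the point $(1-t)x^i+tx^*$ yields

$$\omega_{i+1}\le(1-t)\,\omega_i+\tfrac12Ct^2,\qquad 0\le t\le1, \tag{3.1}$$

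where $C=\bar\lambda\delta^2$ in our setting. Mairal [9, Proposition 2.2] applies this to general surrogate functions and obtains the constant 2 that appears in (1.3). He minimizes over $t$, separates two cases, and sums a recurrence for $1/\omega_i$. Lee and Wright [8] and Peng, Zhang and Zhang [13] use versions of (3.1) for inexact variable metric methods, each with a separate lemma on sequences.

The simplest earlier proof we know is that of Doikov and Nesterov [4, Theorem 1], [5]. It is stated for a fixed norm but carries over directly to (2.1). They introduce weights $A_i$ with increments $a_i$, set $t=a_{i+1}/A_{i+1}$ at every iteration, estimate the weighted error terms, and sum. The resulting values $t\approx2/i$ are familiar from the Frank–Wolfe method [6].

We keep Nesterov's comparison and this value of $t$, but use them only at an index where $i\omega_i$ is largest. The weights, their estimate and the summation all drop out. The saving over [7] is substantial. The saving over [4, 5] is only a few lines, because choosing an extremal index is a standard substitute for induction and the underlying inequality is the same. Neither (3.1) nor the constant 2 is new.

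For the accelerated method we replace the estimate sequences of [7] by the usual potential function argument, as in [15, 1, 2]. Our addition there is the treatment of the first step in Corollary 2.

## 4. IMRO Algorithm

At iteration $k$, IMRO minimizes the model $M_{H^k}(\cdot,x^k)$ of BPDN with $H^k=\sigma\mathbf I-uu^t$. There are two rules for choosing $\sigma$ and $u$.

### 4.1. IMRO-1D

Let $B=L\mathbf I-A^tA\succeq0$, and let $v$ be a unit vector that may change between iterations. IMRO-1D takes $\sigma=L$ and $u=Bv/\|v\|_B$, with $u=0$ if $\|v\|_B=0$. The next lemma condenses the relevant part of [7, Lemma 1].

**Lemma 1.** *In IMRO-1D, $A^tA\preceq H^k\preceq L\mathbf I$. Consequently $F(x)\le M_{H^k}(x,y)$ for all $x$ and $y$.*

*Proof.* The upper bound on $H^k$ is clear. The Cauchy–Schwarz inequality for $B$ gives $(u^tx)^2\le x^tBx$, so $H^k-A^tA=B-uu^t\succeq0$. Finally, $M_{H^k}(x,y)-F(x)=\frac12\|x-y\|^2_{H^k-A^tA}$. ∎

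### 4.2. IMRO-2D

This subsection is included for completeness and is not used later. Let $V=\operatorname{Span}\{\nabla f(x^k),\,x^k-x^{k-1}\}$. IMRO-2D requires that $u\in V$ and that $w^tH^kw=\|Aw\|^2$ for all $w\in V$. The spectral theorem replaces the computations in [7, Claims 1–3].

**Lemma 2.** *If $\dim V=2$, exactly one such $H^k$ exists. It is positive semidefinite, and it is positive definite if $A$ is injective on $V$.*

*Proof.* Let the form $\|Aw\|^2$ on $V$ have eigenvalues $\theta_1\ge\theta_2\ge0$ and orthonormal eigenvectors $q_1,q_2$. On $V$, the matrix $\sigma\mathbf I-uu^t$ has eigenvalues $\sigma$ and $\sigma-\|u\|^2$, the latter in the direction of $u$. The two forms therefore agree exactly when $\sigma=\theta_1$ and $u=\pm\sqrt{\theta_1-\theta_2}\,q_2$. The smallest eigenvalue of $H^k$ is then $\theta_2$. ∎

The link with the conjugate gradient method (CG) follows by the argument of [7, Theorem 1].

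**Theorem 1.** *Let $\lambda=0$, and let the first step be steepest descent with exact line search. Then IMRO-2D generates the CG iterates until the gradient vanishes.*

*Proof.* CG runs in $x^0+\operatorname{Range}(A^t)$, where $f$ is strictly convex, and takes the same first step. We use two standard facts about CG [12, Chapter 5]: the gradient at $x^k$ is orthogonal to the nonzero step $x^k-x^{k-1}$, and the next iterate minimizes $f$ on $x^k+V$.

Suppose the methods agree up to $x^k$ and $\nabla f(x^k)\ne0$. Then $V$ is a two-dimensional subspace of $\operatorname{Range}(A^t)$, so $H^k\succ0$. Since $u\in V$, we have $H^kV=V$. Hence the model's minimizer $x^k-(H^k)^{-1}\nabla f(x^k)$ lies in $x^k+V$. The model equals $f$ there, so this point is the next CG iterate. ∎

## 5. Convergence of IMRO

In this section $F$ is any composite function. We begin with the comparison inequality used in [11, 9].

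**Lemma 3.** *Under (2.1), for all $i\ge0$ and all $x$,*

$$F(x^{i+1})\le F(x)+\tfrac12\|x-x^i\|^2_{H^i}. \tag{5.1}$$

*Moreover, $\|x^i-x^*\|\le\delta$.*

*Proof.* By (2.1) and the convexity of $f$,

$$F(x^{i+1})\le M_{H^i}(x^{i+1},x^i)\le M_{H^i}(x,x^i)\le F(x)+\tfrac12\|x-x^i\|^2_{H^i}.$$

Taking $x=x^i$ shows that the objective never increases. So every iterate lies in the initial level set, as does $x^*$. ∎

The idea of the main proof is that $j\omega_j$ can fail to decrease only when it is already small.

**Theorem 2.** *Suppose (2.1) holds. Let $k\ge1$ and $\bar\lambda=\max_{1\le i\le k}\lambda_{\max}(H^i)$. Then*

$$k\,\omega_k\le\max\{\omega_1,\ 2\bar\lambda\delta^2\}.$$

*Proof.* Choose $j\in\{1,\dots,k\}$ for which $j\omega_j$ is largest. If $j=1$, we are done. Otherwise apply (5.1) with $i=j-1$ at the point $x=(1-\frac2j)x^{j-1}+\frac2jx^*$. The convexity of $F$, followed by $\omega_{j-1}\le\frac{j}{j-1}\omega_j$, gives

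$$\omega_j\ \le\ \Big(1-\frac2j\Big)\omega_{j-1}+\frac{2\bar\lambda\delta^2}{j^2}\ \le\ \Big(1-\frac1{j-1}\Big)\omega_j+\frac{2\bar\lambda\delta^2}{j^2}.$$

Thus $\omega_j\le2\bar\lambda\delta^2(j-1)/j^2$, and so $k\omega_k\le j\omega_j\le2\bar\lambda\delta^2$. ∎

This proves (1.3). For IMRO-1D the first entry of the maximum can be dropped.

**Corollary 1.** *If IMRO-1D is applied to BPDN, then $\omega_k\le2L\delta^2/k$ for all $k\ge1$.*

*Proof.* By Lemma 1, condition (2.1) holds and $\bar\lambda\le L$. Inequality (5.1) with $i=0$ and $x=x^*$ gives $\omega_1\le L\delta^2/2$. Now apply Theorem 2. ∎

## 6. FIMRO: The Accelerated Variant

We return to BPDN. FIMRO [7, Algorithm 3] starts from $z^0=x^0$ and $\gamma_0\ge L$. At iteration $k$ it takes an IMRO-1D matrix $H^k$, finds $\alpha_k\in(0,1)$ with

$$\gamma_{k+1}:=L\alpha_k^2=(1-\alpha_k)\gamma_k,$$

and sets

$$\begin{aligned}
y^k&=(1-\alpha_k)x^k+\alpha_kz^k, & x^{k+1}&\in\arg\min_xM_{H^k}(x,y^k),\\
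g^k&=H^k(y^k-x^{k+1}), & z^{k+1}&=z^k-\frac{\alpha_k}{\gamma_{k+1}}\,g^k.
\end{aligned}$$

We first reprove the inequality of [7, Corollary 1], a variable metric form of [3, Lemma 2.3].

**Lemma 4.** *For all $x$,*

$$F(x^{k+1})+\frac1{2L}\|g^k\|^2\le F(x)+\langle g^k,y^k-x\rangle.$$

*Proof.* Put $s=y^k-x^{k+1}$ and $\ell(x)=f(y^k)+\langle\nabla f(y^k),x-y^k\rangle+p(x)$. Then $\ell\le F$, and the optimality of $x^{k+1}$ says that $g^k\in\partial\ell(x^{k+1})$. Hence

$$F(x)\ge\ell(x^{k+1})+\langle g^k,x-x^{k+1}\rangle=M_{H^k}(x^{k+1},y^k)+\tfrac12\|s\|_{H^k}^2+\langle g^k,x-y^k\rangle.$$

By Lemma 1, $M_{H^k}(x^{k+1},y^k)\ge F(x^{k+1})$ and $\|s\|^2_{H^k}\ge\|H^ks\|^2/L$. ∎

**Theorem 3.** *The iterates of FIMRO satisfy*

$$\omega_k\le\frac{4L}{(2\sqrt L+k\sqrt{\gamma_0})^2}\Big(\omega_0+\frac{\gamma_0}2\|x^0-x^*\|^2\Big).$$

*Proof.* Lemma 4 at $x=(1-\alpha_k)x^k+\alpha_kx^*$ and the convexity of $F$ give

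$$\omega_{k+1}\le(1-\alpha_k)\omega_k+\alpha_k\langle g^k,z^k-x^*\rangle-\frac1{2L}\|g^k\|^2. \tag{6.1}$$

The last two terms add up to $\frac{\gamma_{k+1}}2\big(\|z^k-x^*\|^2-\|z^{k+1}-x^*\|^2\big)$. Dividing by $\gamma_{k+1}$ shows that $\omega_k/\gamma_k+\frac12\|z^k-x^*\|^2$ is nonincreasing. Therefore

$$\omega_k\le\frac{\gamma_k}{\gamma_0}\Big(\omega_0+\frac{\gamma_0}2\|x^0-x^*\|^2\Big).$$

As in [10, Lemma 2.2.4],

$$\frac1{\sqrt{\gamma_{k+1}}}-\frac1{\sqrt{\gamma_k}}=\frac{1-\sqrt{1-\alpha_k}}{\alpha_k\sqrt L}\ge\frac1{2\sqrt L}.$$

Summing gives $\gamma_k/\gamma_0\le4L/(2\sqrt L+k\sqrt{\gamma_0})^2$. ∎

In [7, Corollary 3], the term $\omega_0$ is removed by means of the inequality $\omega_0\le\frac L2\|x^0-x^*\|^2$. This inequality can fail when $F$ is nonsmooth, as $F(x)=\frac12x^2+|x|$ shows. The conclusion nevertheless holds from the first iteration on.

**Corollary 2.** *For $k\ge1$,*

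$$\omega_k\le\frac{2L(\gamma_0+L)}{(2\sqrt L+k\sqrt{\gamma_0})^2}\,\|x^0-x^*\|^2.$$

*In particular, $\gamma_0=L$ gives $\omega_k\le4L\|x^0-x^*\|^2/(k+2)^2$.*

*Proof.* Write $s=x^0-x^1$, $e=x^1-x^*$, $d=s+e$, $H=H^0$ and $Q=A^tA$. Since $y^0=x^0$, we have $g^0=Hs$. It suffices to prove (6.1) for $k=0$ with $\frac L2\|d\|^2$ in place of $\omega_0$. That is, we need

$$\omega_1+\frac1{2L}\|Hs\|^2\le(1-\alpha)\frac L2\|d\|^2+\alpha\langle Hs,d\rangle \tag{6.2}$$

at $\alpha=\alpha_0$. The condition $\gamma_0\ge L$ forces $\alpha_0>\frac12$, and (6.2) is affine in $\alpha$. So we need only check $\alpha=1$ and $\alpha=\frac12$.

The case $\alpha=1$ is Lemma 4 at $x^*$. Since $0\preceq H\preceq L\mathbf I$, the case $\alpha=\frac12$ follows from

$$2\omega_1\le\tfrac12\|d\|_H^2+\langle Hs,e\rangle. \tag{6.3}$$

To prove (6.3), note that the optimality of $x^1$ gives $(H-Q)s\in\nabla f(x^1)+\partial p(x^1)$. Because $f$ is quadratic with Hessian $Q$, it follows that

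$$0\le\omega_1\le\beta:=\langle(H-Q)s,e\rangle-\tfrac12\|e\|_Q^2.$$

Expanding the squares shows that the right side of (6.3) equals

$$3\beta+\tfrac12\|s-e\|^2_{H-Q}+\tfrac12\|d+e\|_Q^2.$$

By Lemma 1 this is at least $3\beta$, and $3\beta\ge2\omega_1$. ∎

## 7. Numerical Example

We show that the power of $\bar\lambda$ in (1.2) must be corrected. In (1.1) take

$$A=\sqrt L\,\operatorname{diag}(1,\tfrac12),\qquad L=\tfrac1{1024},\qquad b=0,\qquad\lambda=0.$$

Run IMRO-1D from $x^0=(0,1)$ with $v=(1,0)$ at every iteration. Then $H^k=L\mathbf I$, condition (2.1) holds, and

$$x^k=\big(0,(\tfrac34)^k\big),\qquad\omega_k=\tfrac L8(\tfrac9{16})^k.$$

The initial level set is an ellipse with semi-axes $\frac12$ and $1$, so $\delta=2$. We obtain

$$2\omega_2=81L^2,\qquad\omega_1=72L^2,\qquad8\bar\lambda^2\delta^2=32L^2.$$

Thus (1.2) fails at $k=2$.

## 8. Conclusion

The convergence theorem of [7] follows from one comparison inequality, applied at the iteration where $j\omega_j$ is largest. The argument needs no lower bound on the eigenvalues of the $H^k$ beyond semidefiniteness, and no relation between consecutive matrices. It gives the bound $2L\delta^2/k$ for IMRO-1D. The accelerated bound of [7] also holds as stated for $k\ge1$. As in [7], these rates do not cover IMRO-2D, whose model need not overestimate the objective at the new iterate.
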